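\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[medium,compact]{titlesec}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newenvironment{pf}{\noindent{\bf Proof}\quad}{\hfill$\Box$\medskip}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{\textbf{Sharp Common Noise Thresholds for Propagation of Chaos in
Linear-Quadratic Mean Field Control with Non-Convex Data}}
\author{Claude}
\date{Autonomous unpublished manuscript}
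\maketitle

\begin{abstract}
In the linear-quadratic mean field control problem with non-convex data of Li, Mou, Wu and Zhou, a common noise of fixed intensity $\sigma_0>0$ yields propagation of chaos with mean square error $O(1/N)$. We determine how fast $\sigma_0$ may vanish with the number $N$ of particles if the convergence is to hold uniformly in the initial mean. We assume smooth data, a uniformly convex control cost and a decay condition on the derivative of the non-linear drift. In dimension one, the first two moments of the pathwise error are at most a constant times
\[
\frac{\sigma}{\sigma_0\sqrt N}+\frac{\sigma^2\log(1/\sigma_0)}{\sigma_0^2N}+\frac{s}{\sigma_0^2\sqrt N},
\]
where $\sigma>0$ is the idiosyncratic intensity and $s$ is the standard deviation of the initial states. The first and third terms are necessary whenever the noiseless problem for the mean has, from some initial point, several but finitely many minimizers. An example shows that the second term is necessary too. The worst-case critical intensity is therefore $N^{-1/4}$ if $s>0$ and $\sqrt{\log N/N}$ if $s=0$, and we show that these two thresholds are the same in every dimension. For one-dimensional data with several but finitely many noiseless minimizers, the best constant in the $O(1/N)$ estimate is $\exp(\Theta(\sigma_0^{-2}))$.
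\end{abstract}

\textbf{2020 AMS Mathematics subject classification:} 49N80, 93E20, 60H10.

\textbf{Keywords:} Mean field control, vanishing common noise, propagation of chaos, lower bounds, viscous Hamilton-Jacobi equation.

\section{Introduction}

This paper concerns the linear-quadratic (LQ) mean field control problem introduced by Li, Mou, Wu and Zhou \cite{LMWZ}. The state follows
\begin{equation}\label{mfstate}
\dd x(t)=\big\{Ax(t)+a(\hat x(t))+Bu(t)+\bar B\hat u(t)\big\}\dd t+\sigma\dd W(t)+\sigma_0\dd W^0(t),\qquad x(0)=\xi,
\end{equation}
where a hat denotes the conditional expectation given the common noise $W^0$. The cost to be minimized is
\begin{equation}\label{mfcost}
\E\Big\{\int_0^T\big[Qx^2(t)+q(\hat x(t))+Ru^2(t)+r(\hat u(t))\big]\dd t+Gx^2(T)+g(\hat x(T))\Big\}.
\end{equation}
The functions $a,q,r,g$ are bounded and need not be convex, so there may be several optimal controls when $\sigma_0=0$. It is shown in \cite{LMWZ} that any $\sigma_0>0$ restores uniqueness and gives propagation of chaos. More precisely, let $\bar x_1$ be the first particle of the optimally controlled $N$-particle system, let $x_1^*$ be its mean field copy, driven by the same noises, and put
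\begin{equation}\label{err}
\cE_k:=\E\Big[\sup_{0\le t\le T}|\bar x_1(t)-x_1^*(t)|^k\Big],\qquad k=1,2.
\end{equation}
Then $\cE_2=O(1/N)$ for each fixed $\sigma_0>0$. We ask how much common noise a population of size $N$ needs for this approximation to be valid.

The use of a common noise to restore uniqueness in LQ mean field models goes back to Foguen Tchuendom \cite{FT}; see also \cite{LMWZ0}. Delarue and Foguen Tchuendom \cite{DFT} identify the equilibria of an LQ game that are selected by $\sigma_0\to0$ and by $N\to\infty$, taking the two limits separately. For non-convex mean field control, rates for the value functions are proved in \cite{DDJ,CDJM,Munoz}, but such rates do not say which minimizer the particles follow. Rates for trajectories are obtained in \cite{CS,CJMS}, without common noise, in the region where the value function is regular. Wang and Yan \cite{WY} prove chaoticity estimates that are independent of $\sigma_0$. They assume a uniform logarithmic Sobolev inequality and a mildly non-convex running cost, and for a strongly non-convex terminal cost their error is small only far from the terminal time. We know of no earlier result that locates the threshold in the joint limit $N\to\infty$, $\sigma_0\to0$ near a point of non-uniqueness.

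Let the initial states be i.i.d.\ with mean $m$ and standard deviation $s\ge0$, and define
\begin{equation}\label{rate}
\gamma:=\frac{\sigma}{\sigma_0\sqrt N},\qquad
\cR_0:=\gamma+\frac{s}{\sigma_0^2\sqrt N},\qquad
\cR:=\cR_0+\gamma^2\log\frac1{\sigma_0}.
\end{equation}
Under assumptions (A1)--(A4) below, we prove that $\cE_1+\cE_2\le C\min\{1,\cR\}$, with $C$ independent of $N$, $\sigma_0$ and $m$ (Theorem \ref{thm:upper}). This bound cannot be improved. Suppose that the noiseless problem for the mean has, from some point, a disconnected set of optimal terminal states. Then for small $\sigma_0$, a suitable $m=m(\sigma_0)$ and all $N\ge N_0$, we have $\cE_1\ge c\min\{1,\cR_0\}$. The same lower bound holds for $\cE_2$ as long as $N\le e^{c/\sigma_0^2}$ (Theorem \ref{thm:lower}), so the rate $1/N$ only appears for exponentially many particles. For one explicit problem, $\cR_0$ can be replaced by $\cR$ (Theorem \ref{thm:log}). It follows that propagation of chaos holds for all such data, uniformly in $m$, exactly when
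\[
\sigma_0\gg N^{-1/4}\quad(s>0),\qquad\qquad \sigma_0\gg\sqrt{\log N/N}\quad(s=0).
\]
In particular, it is not enough that the common noise dominate the averaged idiosyncratic noise $\sigma/\sqrt N$. The two thresholds persist in higher dimensions, where we obtain only a logarithmic modulus of convergence (Theorem \ref{thm:dim}).

The difficulty in the upper bound is that the optimal feedback has a Lipschitz constant of order $\sigma_0^{-2}$. Gronwall's inequality thus loses a factor $e^{C/\sigma_0^2}$, and our lower bound shows that any mean square estimate of order $1/N$ must lose such a factor. We work with first moments and use a cancellation: the quadratic term in the Riccati equation for the Hessian of the value function offsets the growth of the Jacobian of the optimal flow (Lemma \ref{lem:J}). The logarithm comes from the fact that the particles optimize against the variance $\sigma_0^2+\sigma^2/N$ instead of $\sigma_0^2$, which shifts the balance between a degenerate and a non-degenerate minimizer.

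Several ingredients are borrowed. Rotating a pair of Gaussian noises is the device of Maurey and Pisier \cite{Pisier}, and Lemma \ref{lem:rot} adapts an argument of Kindler and O'Donnell \cite{KO}. The bound on $w$ in Lemma \ref{lem:hess} is a form of the $\nu\log(1/\nu)$ vanishing viscosity rate of Chaintron and Daudin \cite{CD} and Cirant and Goffi \cite{CG}. For a purely quadratic Hamiltonian, the derivative of the optimal trajectory with respect to the noise was estimated by Mikulincer and Shenfeld \cite{MS} under convexity-type assumptions.

Section 2 reduces both control problems to one family of scalar diffusions. Section 3 proves the upper bound, and Section 4 the lower bounds and the thresholds. Section 5 treats higher dimensions. The Appendix contains the standard parabolic estimates.

\subsection{$N$-particle systems}

Let $W^0,W_1,\dots,W_N$ be independent Brownian motions on a filtered probability space, and let $\xi_1,\dots,\xi_N$ be $\mathcal F_0$-measurable. A superscript $N$ denotes the average over the particles, as in $x^N=\frac1N\sum_ix_i$. The states solve
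\[
\dd x_i=\big\{Ax_i+a(x^N)+Bu_i+\bar Bu^N\big\}\dd t+\sigma\dd W_i+\sigma_0\dd W^0,\qquad x_i(0)=\xi_i .
\]

\textbf{Problem (LP).} Over all adapted square integrable $(u_1,\dots,u_N)$, minimize
\[
\frac1N\sum_{i=1}^N\E\Big\{\int_0^T\big[Qx_i^2+q(x^N)+Ru_i^2+r(u^N)\big]\dd t+Gx_i^2(T)+g(x^N(T))\Big\}.
\]
Write $C_b^\infty$ for the smooth functions that are bounded together with all their derivatives. Our assumptions are the following.

\textbf{(A1).} $Q,G\ge0$, $R,\sigma>0$, $B+\bar B\ne0$, $\sigma_0\in(0,\frac12]$, and $a,q,r,g\in C_b^\infty$.

\textbf{(A2).} $\xi_i=m+s\zeta_i$, where $m\in\R$, $s\ge0$, and the $\zeta_i$ are i.i.d.\ with mean $0$ and variance $1$.

\textbf{(A3).} $\inf_u\,(2R+r''(u))>0$.

\textbf{(A4).} Either $Q=G=0$, or $x\mapsto xa'(x)$ belongs to $C_b^\infty$.

Since $r$ is bounded, (A3) is equivalent to the assumption of the same name in \cite{LMWZ}. Smoothness beyond $C^2$, the conditions $\sigma>0$ and $B+\bar B\ne0$, and (A4) are additional. They place no restriction on the size of the non-convexity of $q$ and $g$.

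\subsection{Mean field control}

\textbf{Problem (MF).} Minimize \eqref{mfcost} subject to \eqref{mfstate}, over the square integrable controls adapted to the filtration of $(\xi,W,W^0)$.

We denote by $x_i^*$ the optimal state for $(\xi,W)=(\xi_i,W_i)$, and by $(\bar x_1,\dots,\bar x_N)$ the optimal state of Problem (LP). Both are unique by Theorem \ref{thm:red}, and the errors \eqref{err} refer to these processes. The comparison process of \cite{LMWZ} evaluates $a$ at its own empirical mean instead of $\hat x$. By Gronwall's inequality it differs from $x_i^*$ by $O(N^{-1/2})$ in $L^2$, uniformly in $\sigma_0$, so our results apply to it as well.

Throughout, $c$ and $C$ are positive constants that may depend on $T$, $\sigma$, $s$, the law of $\zeta_1$ and the coefficients. They never depend on $N$, $\sigma_0$, $m$, or the parameters $x,\nu,\theta$ introduced below. The supremum norm is written $\|\cdot\|$.

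\section{Solving Problems (MF) and (LP)}

\subsection{Hamilton-Jacobi equation}

Set
\[
\alpha(x):=Ax+a(x),\quad f(x):=Qx^2+q(x),\quad h(p):=\min_u\big\{(B+\bar B)up+Ru^2+r(u)\big\}.
\]
The minimizer $u(p)$ solves $2Ru+r'(u)=-(B+\bar B)p$. With $\beta:=(B+\bar B)^2/(2R)$, it follows from (A1) and (A3) that
\begin{equation}\label{h}
c\le-h''\le C,\qquad h'(p)=-\beta p+h_1(p)\ \text{ with }h_1\in C_b^\infty .
\end{equation}
For $0<\nu\le1+\sigma^2$ we consider
\begin{equation}\label{hjb}
v_t+\frac\nu2v_{xx}+\alpha v_x+h(v_x)+f=0,\qquad v(T,x)=Gx^2+g(x).
\end{equation}
Let $\eta\ge0$ solve $\dot\eta+2A\eta-2\beta\eta^2+Q=0$ with $\eta(T)=G$. We write
\[
\lambda:=A-2\beta\eta,\qquad b:=\alpha+h'(v_x),\qquad L:=\frac\nu2\partial_{xx}+b\,\partial_x,\qquad \ell:=1+|\log\nu| .
\]

\begin{theorem}\label{thm:pde}
Under {\rm(A1)}, {\rm(A3)} and {\rm(A4)}, equation \eqref{hjb} has a classical solution $v=v^\nu$ whose $x$-derivatives of order at least two are bounded, and
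\begin{equation}\label{basic}
|v_x-2\eta(t)x|+|b-\lambda(t)x|\le C,\qquad |v_{xx}|\le C/\nu .
\end{equation}
The function $v$ and its $x$-derivatives are $C^1$ in $\nu$. The derivative $w:=\partial_\nu v$ is bounded together with its $x$-derivatives, and
\begin{equation}\label{weq}
(\partial_t+L)w=-\tfrac12v_{xx},\qquad w(T,\cdot)=0,\qquad \|w_x\|\le C(1+\|w\|)/\nu .
\end{equation}
\end{theorem}

The proof is given in the Appendix. Let $\overline W:=N^{-1/2}\sum_iW_i$. For every angle $\theta$, the process
\[
Z^\theta:=W^0\cos\theta+\overline W\sin\theta
\]
is a Brownian motion. We define $X=X^{x,\nu,\theta}$ by
\begin{equation}\label{X}
X_t=x+\int_0^tb^\nu(\tau,X_\tau)\dd\tau+\sqrt\nu\,Z^\theta_t .
\end{equation}
Its law does not depend on $\theta$. Inside integrals and expectations, functions of $(t,x)$ are evaluated at $(t,X_t)$, and $\E_t$ is the conditional expectation given $\mathcal F_t$. The next lemma shows that along $X$ the Hessian is typically of size $1/\nu$ only for times of order $\nu$.

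\begin{lemma}\label{lem:hess}
Under {\rm(A1)}, {\rm(A3)} and {\rm(A4)}, there is a constant $C_0$ such that $\Gamma:=C_0-v_{xx}$ satisfies $1\le\Gamma\le C/\nu$. Moreover, with $\Gamma_t:=\Gamma(t,X_t)$,
\begin{gather}
\E\Gamma_t+\E\int_t^T\Gamma_\tau^2\,\dd\tau\le\frac{C}{t+\nu},\qquad \|w\|\le C\ell,\label{decay}\\
\nu\,\E\int_0^Tw_x^2\,\dd t+\E\int_0^T\Gamma_t^2\,|Z^\theta_t|^2\,\dd t\le C\ell^2 .\label{energy}
\end{gather}
\end{lemma}

\begin{pf}
Put $Y:=v_{xx}$ and $\kappa:=-h''(v_x)\in[c,C]$. Differentiating \eqref{hjb} twice gives
\begin{equation}\label{ricc}
(\partial_t+L)Y=\kappa Y^2-2\alpha'Y-f_2,\qquad f_2:=a''v_x+f'' .
\end{equation}
The function $f_2$ is bounded by $C$, by \eqref{basic} and (A4); note that $\eta=0$ if $Q=G=0$. Since $\kappa Y^2\ge0$, the Feynman-Kac formula gives $Y\le C$. This determines $C_0$, and \eqref{ricc} yields
\begin{equation}\label{diss}
(\partial_t+L)\Gamma\le-c\,\Gamma^2+C .
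\end{equation}
By It\^o's formula and Jensen's inequality, $\frac{\dd}{\dd t}\E\Gamma_t\le-c(\E\Gamma_t)^2+C$, and $\Gamma_0\le C/\nu$. Comparison with $M/(t+\nu)$, for a large constant $M$, bounds $\E\Gamma_t$. Integrating \eqref{diss} over $[t,T]$ then bounds $\E\int_t^T\Gamma_\tau^2\dd\tau$. Consequently,
\begin{equation}\label{logs}
\E\int_0^T\Gamma_t\,\dd t\le C\ell,\qquad
\E\int_0^Tt\,\Gamma_t^2\,\dd t=\int_0^T\E\int_t^T\Gamma_\tau^2\,\dd\tau\,\dd t\le C\ell .
\end{equation}
The first of these estimates holds in the same way from any starting time. As $|Y|\le C\Gamma$, equation \eqref{weq} gives $\|w\|\le C\ell$.

Next, $(\partial_t+L)w^2=\nu w_x^2-wY$ and $w(T,\cdot)=0$. Hence
\[
\nu\,\E\int_0^Tw_x^2\,\dd t\le\|w\|\,\E\int_0^T|Y|\,\dd t\le C\ell^2 .
\]
Finally, the Gaussian tail bound gives $\E[|Z^\theta_t|^2;\,|Z^\theta_t|^2>8\ell t]\le Ce^{-2\ell}\le C\nu^2$. Using $\Gamma\le C/\nu$ on this event and \eqref{logs} on its complement, we obtain
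\[
\E\int_0^T\Gamma_t^2|Z^\theta_t|^2\,\dd t\le C+8\ell\,\E\int_0^Tt\,\Gamma_t^2\,\dd t\le C\ell^2 .
\]
\end{pf}

\subsection{Optimal trajectories}

Let $P$ solve $\dot P+2AP-R^{-1}B^2P^2+Q=0$ with $P(T)=G$, and define
\[
\dd y_i=(A-R^{-1}B^2P)y_i\,\dd t+\sigma\dd W_i,\qquad y_i(0)=\xi_i-m .
\]
We also set $\nu_N:=\sigma_0^2+\sigma^2/N$ and $\theta_N:=\arctan\gamma$. The following theorem restates the closed-loop solutions of \cite{LMWZ}. We include a direct proof.

\begin{theorem}\label{thm:red}
Under {\rm(A1)--(A4)}, each of Problems {\rm(MF)} and {\rm(LP)} has a unique optimal control. The optimal states are
\[
x_i^*=\hat x+y_i,\quad \hat x=X^{m,\sigma_0^2,0},\qquad\qquad
\bar x_i=\bar x^N+y_i-y^N,\quad \bar x^N=X^{\xi^N,\nu_N,\theta_N}.
\]
\end{theorem}

\begin{pf}
In Problem (LP) we have
\begin{align*}
\dd x^N&=\big\{\alpha(x^N)+(B+\bar B)u^N\big\}\dd t+\sqrt{\nu_N}\,\dd Z^{\theta_N},\\
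\dd(x_i-x^N)&=\big\{A(x_i-x^N)+B(u_i-u^N)\big\}\dd t+\sigma\,\dd\big(W_i-N^{-1/2}\overline W\big).
\end{align*}
The cost is the sum of a cost for $(x^N,u^N)$ and a standard LQ cost for the deviations. By It\^o's formula for $v=v^{\nu_N}$ along $x^N$, the first part equals
\[
\E v(0,\xi^N)+\E\int_0^T\big[(B+\bar B)u^Nv_x+R(u^N)^2+r(u^N)-h(v_x)\big]\dd t .
\]
It is minimal exactly when $u^N=u(v_x)$. Completing the square, the second part is minimal exactly when $u_i-u^N=-R^{-1}BP(x_i-x^N)$. These deviations sum to zero, so the two conditions can be met together.

The same argument applies to Problem (MF), with conditional expectations in place of averages and with $\sigma_0W^0$ in place of $\sqrt{\nu_N}Z^{\theta_N}$.
\end{pf}

With $D:=\bar x^N-\hat x$, we therefore have
\begin{equation}\label{split}
\bar x_i-x_i^*=D-y^N,\qquad \E\sup_t|y^N(t)|^2\le C/N .
\end{equation}

\section{Convergence}

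The two means differ in three parameters: the initial point, the direction of the noise and its variance. We estimate the derivative of $X$ in each of them. All three involve the Jacobian
\[
J_t:=\partial_xX_t=\exp\int_0^tb_x(\tau,X_\tau)\dd\tau,
\]
for which \eqref{basic} gives only the pathwise bound $e^{C/\nu}$.

\begin{lemma}\label{lem:J}
Under {\rm(A1)}, {\rm(A3)} and {\rm(A4)}, almost surely and for all $t\in[0,T]$,
\[
{\rm(i)}\ \ c\le J_t\le CJ_T,\qquad
{\rm(ii)}\ \ \int_0^T\frac{\Gamma_\tau}{J_\tau}\,\dd\tau\le C,\qquad
{\rm(iii)}\ \ \E_t\Big[\frac{J_T}{J_t}\Big]\le C\,\Gamma_t .
\]
\end{lemma}

\begin{pf}
Since $b_x=\alpha'-\kappa Y$, we have $c\Gamma-C\le b_x\le C\Gamma$. In particular $b_x\ge-C$, which gives (i). Statement (ii) follows from $\Gamma\le C(b_x+C)$, from (i), and from
\[
\int_0^T\frac{b_x}{J_\tau}\,\dd\tau=1-\frac1{J_T}\le1 .
\]
For (iii), we add $b_x\Gamma=(\alpha'-\kappa Y)(C_0-Y)$ to the equation for $\Gamma$ given by \eqref{ricc}. The terms in $Y^2$ cancel:
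\[
(\partial_t+L+b_x)\Gamma=(\alpha'-\kappa C_0)Y+\alpha'C_0+f_2\le C\,\Gamma .
\]
Thus $e^{-Ct}\Gamma_tJ_t$ is a supermartingale, and (iii) follows because $\Gamma_T\ge1$.
\end{pf}

\begin{lemma}\label{lem:der}
Under {\rm(A1)}, {\rm(A3)} and {\rm(A4)},
\[
\E\sup_t|\partial_xX_t|\le\frac C\nu,\qquad
\E\sup_t|\partial_\theta X_t|\le C,\qquad
\E\sup_t|\partial_\nu X_t|\le\frac{C\ell}\nu .
\]
The second moments of the three suprema are at most $e^{C/\nu}$.
\end{lemma}

\begin{pf}
The noise in \eqref{X} is additive, so $X$ is pathwise $C^1$ in $(x,\nu,\theta)$. The first bound follows from (i) and from (iii) at $t=0$, which gives $\E J_T\le C/\nu$.

\emph{The angle.} The Brownian motion $Z^\perp:=\partial_\theta Z^\theta$ is independent of $Z^\theta$, hence of $J$, and
\[
\partial_\theta X_t=\sqrt\nu\,J_t\int_0^tJ_\tau^{-1}\dd Z^\perp_\tau .
\]
We use (i), then Doob's inequality conditionally on $Z^\theta$, and then the Cauchy-Schwarz inequality:
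\[
\E\sup_t|\partial_\theta X_t|
\le C\sqrt\nu\,\E\Big[J_T\Big(\int_0^TJ_t^{-2}\dd t\Big)^{1/2}\Big]
\le C\big(\nu\,\E J_T\big)^{1/2}\Big(\E\int_0^T\frac{J_T}{J_t^2}\,\dd t\Big)^{1/2}.
\]
Here $\nu\E J_T\le C$. By (iii) and (ii), the last expectation is at most $C\,\E\int_0^T\Gamma_t/J_t\,\dd t\le C$.

\emph{The variance.} We have $\partial_\nu b=h''(v_x)w_x$. Differentiating the ordinary differential equation satisfied by $X-\sqrt\nu Z^\theta$, we find
\[
\partial_\nu X_t=\frac{Z^\theta_t}{2\sqrt\nu}+\int_0^t\frac{J_t}{J_\tau}\Big(b_x\frac{Z^\theta_\tau}{2\sqrt\nu}+h''(v_x)w_x\Big)\dd\tau .
\]
The expression in parentheses is $\mathcal F_\tau$-measurable. Hence (i), (iii) and $|b_x|\le C\Gamma$ give
\[
\E\sup_t|\partial_\nu X_t|\le\frac C{\sqrt\nu}+\frac C{\sqrt\nu}\,\E\int_0^T\Gamma_\tau\big(\Gamma_\tau|Z^\theta_\tau|+\sqrt\nu\,|w_x|\big)\dd\tau .
\]
By the Cauchy-Schwarz inequality, \eqref{decay} and \eqref{energy}, the last expectation is at most $C\nu^{-1/2}\ell$.

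The second moment bounds follow from the same three formulas, using $c\le J\le e^{C/\nu}$, $|b_x|\le C/\nu$ and \eqref{energy}.
\end{pf}

\begin{theorem}\label{thm:upper}
Under {\rm(A1)--(A4)}, for all $N\ge1$, $\sigma_0\in(0,\frac12]$ and $m\in\R$,
\[
\cE_1+\cE_2\le C\min\{1,\cR\},\qquad\qquad \cE_2\le\frac{e^{C/\sigma_0^2}}{N}.
\]
\end{theorem}

\begin{pf}
Let $D^*:=\sup_t|D(t)|$. We pass from $(m,\sigma_0^2,0)$ to $(\xi^N,\nu_N,\theta_N)$ one parameter at a time. Since $\xi^N$ is independent of the noises, Lemma \ref{lem:der} gives
\[
\E D^*\le C\Big(\frac{\E|\xi^N-m|}{\sigma_0^2}+\theta_N+(\nu_N-\sigma_0^2)\frac{\log(1/\sigma_0)}{\sigma_0^2}\Big)\le C\cR .
\]
The second moment bounds and Minkowski's inequality give $\E(D^*)^2\le e^{C/\sigma_0^2}/N$ in the same way.

By \eqref{basic}, the drift of $D$ differs from $\lambda D$ by at most $C$. Therefore
\[
D^*\le C(1+\Theta),\qquad \Theta:=|\xi^N-m|+N^{-1/2}\sup_t|\overline W(t)|,\qquad \E\Theta^2\le C/N .
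\]
This gives $\E D^*\le C$. Multiplying the pathwise bound by $D^*$ and using Young's inequality, we also get
\begin{equation}\label{L1L2}
\E(D^*)^2\le C\,\E D^*+C/N .
\end{equation}
The theorem follows from \eqref{split}, because $N^{-1/2}\le C\min\{1,\gamma\}$.
\end{pf}

\begin{remark}\rm
The proof uses the initial states only through $\xi^N-m$. The bound with $s=0$ therefore also covers arbitrary deterministic initial states, provided that the mean field feedback is the one computed from their empirical measure.
\end{remark}

\section{Lower bounds}

\subsection{Data with several noiseless minimizers}

The noiseless problem for the mean, started from $m_0$, is to minimize over $u\in L^2(0,T)$
\[
\cI(u):=\int_0^T\big[f(\phi)+Ru^2+r(u)\big]\dd t+G\phi^2(T)+g(\phi(T)),
\]
where $\dot\phi=\alpha(\phi)+(B+\bar B)u$ and $\phi(0)=m_0$. The functional $\cI$ is coercive and, by (A3), weakly lower semicontinuous. The map $u\mapsto\phi(T)$ is weakly sequentially continuous. Hence the set $\cM(m_0)$ of terminal points of optimal trajectories is non-empty and compact. We now assume that the common noise is really needed.

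\textbf{(A5).} For some $m_0\in\R$, the set $\cM(m_0)$ is not an interval.

By Pontryagin's principle, every optimal trajectory solves
\begin{equation}\label{ham}
\dot\phi=\alpha(\phi)+h'(p),\qquad \dot p=-\alpha'(\phi)p-f'(\phi),\qquad p(T)=2G\phi(T)+g'(\phi(T)).
\end{equation}
Distinct optimal trajectories thus have distinct terminal points, and (A5) holds whenever there are several but finitely many of them. Under (A5) we fix an interval $I=[y_-,y_+]$, with $y_-<y_+$, that is disjoint from $\cM(m_0)$ and has points of $\cM(m_0)$ on both sides. Constants in this section may depend on $m_0$ and $I$.

\begin{lemma}\label{lem:conc}
Under {\rm(A1)}, {\rm(A3)} and {\rm(A4)}, let $m_0\in\R$ be arbitrary and let $U\supset\cM(m_0)$ be open. There is $c_1>0$ such that $\PP(X_T^{m,\nu,0}\notin U)\le e^{-c_1/\nu}$ whenever $|m-m_0|$ and $\nu$ are small enough.
\end{lemma}

\begin{pf}
By weak compactness there is $\delta_1>0$ such that $\cI(u)\le\min\cI+\delta_1$ implies $[\phi(T)-\delta_1,\phi(T)+\delta_1]\subset U$. Let $\delta\le1$, $|m-m_0|\le\delta$ and $\nu\le\delta^2$. As in the proof of Theorem \ref{thm:red}, $v^\nu(0,m)$ is the value of the scalar control problem with noise $\sqrt\nu W^0$. Using a minimizer of $\cI$ as a control in that problem gives $v^\nu(0,m)\le\min\cI+C\delta$.

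Let $u$ be the optimal control of the noisy problem. By It\^o's formula, its realized cost is
\[
v^\nu(0,m)+\sqrt\nu\int_0^Tv_x\,\dd W^0 .
\]
Until $\sqrt\nu|W^0|$ reaches $\delta$, both $X$ and $v_x$ are bounded by $C$, by \eqref{basic}. The exponential martingale inequality then shows that, with probability at least $1-4e^{-c\delta^2/\nu}$,
\[
\sqrt\nu\sup_t|W^0(t)|\le\delta\qquad\text{and}\qquad\sqrt\nu\,\Big|\int_0^Tv_x\,\dd W^0\Big|\le\delta .
\]
On this event, the noiseless trajectory $\phi$ driven by the same control path satisfies $\sup_t|X_t-\phi(t)|\le C\delta$, by Gronwall's inequality. Hence $\cI(u)\le\min\cI+C\delta$. Choosing $\delta$ with $C\delta\le\delta_1$, we get $X_T\in U$ on this event.
\end{pf}

Fix a smooth non-decreasing function $\chi$ that equals $0$ to the left of the middle third of $I$ and $1$ to the right of it.

\begin{lemma}\label{lem:bal}
Under {\rm(A1)} and {\rm(A3)--(A5)}, there are points $m=m_\nu$, tending to $m_0$ as $\nu\to0$, such that for small $\nu$ the variable $X_T=X_T^{m,\nu,0}$ satisfies
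\begin{equation}\label{bal}
\PP(X_T<y_-)\ge\tfrac13,\qquad \PP(X_T>y_+)\ge\tfrac13,\qquad \PP(X_T\in I)\le e^{-c_1/\nu}.
\end{equation}
\end{lemma}

\begin{pf}
We claim that $\min\cM(m)\ge\max\cM(m_0)$ for $m>m_0$. Otherwise, an optimal trajectory $\phi$ from $m$ crosses an optimal trajectory $\tilde\phi$ from $m_0$ at some time $\tau\in(0,T)$, and $\phi(T)<\tilde\phi(T)$. The path that follows $\phi$ until $\tau$ and $\tilde\phi$ afterwards is also optimal from $m$, so it solves \eqref{ham}. Since $h'$ is injective, its costate agrees with that of $\phi$ on $[0,\tau]$. Uniqueness for \eqref{ham} then forces $\phi(T)=\tilde\phi(T)$, a contradiction. The symmetric claim holds for $m<m_0$.

By Lemma \ref{lem:conc}, as $\nu\to0$ the function $m\mapsto\E\chi(X_T^{m,\nu,0})$ tends to $1$ for $m>m_0$ and to $0$ for $m<m_0$. It is continuous and non-decreasing, so it equals $\frac12$ at some $m_\nu\to m_0$. Lemma \ref{lem:conc} with $U=\R\setminus I$ gives the last inequality in \eqref{bal}. The other two probabilities then tend to $\frac12$.
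\end{pf}

The next two lemmas show that a terminal state which is spread out must be sensitive both to the direction of the noise and to the initial point.

\begin{lemma}\label{lem:rot}
Let $F_0,F_1$ be measurable maps from $C([0,T])$ to $[0,1]$, and let $0<\theta\le\pi/2$. Then
\[
\E|F_0(Z^0)-F_1(Z^\theta)|\ge\frac\theta\pi\Var F_0(Z^0).
\]
\end{lemma}

\begin{pf}
Let $k:=\lfloor\pi/(2\theta)\rfloor$, so that $\pi/4\le k\theta\le\pi/2$. Put $F_j:=F_0$ for even $j$ and $F_j:=F_1$ for odd $j$. Each pair $(Z^{j\theta},Z^{(j+1)\theta})$, taken in either order, has the law of $(Z^0,Z^\theta)$. The triangle inequality gives
\[
k\,\E|F_0(Z^0)-F_1(Z^\theta)|\ge\E|F_0(Z^0)-F_k(Z^{k\theta})|\ge\E|F_0(Z^0)-F_k(Z^{k\theta})|^2 .
\]
Conditioning on $Z^{k\theta}$ multiplies the norm of the $j$-th Wiener chaos component of $F_0(Z^0)$ by $\cos^j(k\theta)$. The right-hand side is therefore at least $\sin^2(k\theta)\Var F_0(Z^0)\ge\frac12\Var F_0(Z^0)$.
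\end{pf}

\begin{lemma}\label{lem:var}
Under {\rm(A1)}, {\rm(A3)} and {\rm(A4)}, we have $\Var\chi(X_T)\le C\nu\,\partial_x\E\chi(X_T)$ for all $x$ and $\nu$.
\end{lemma}

\begin{pf}
Let $\psi_t:=\E_t[\chi'(X_T)J_T/J_t]$. By Lemma \ref{lem:J}(iii), $0\le\psi_t\le C\Gamma_t$. The Clark-Ocone formula and Lemma \ref{lem:J}(ii) give
\[
\Var\chi(X_T)=\nu\,\E\int_0^T\psi_t^2\,\dd t
\le C\nu\,\E\Big[\chi'(X_T)J_T\int_0^T\frac{\Gamma_t}{J_t}\,\dd t\Big]
\le C\nu\,\E[\chi'(X_T)J_T].
\]
The last expectation is $\partial_x\E\chi(X_T)$.
\end{pf}

\begin{theorem}\label{thm:lower}
Under {\rm(A1)--(A5)}, there are $c,\sigma_*>0$ and $N_0$ with the following property. For every $\sigma_0\le\sigma_*$ there is an initial mean $m$, independent of $N$ and tending to $m_0$ as $\sigma_0\to0$, such that
\[
\cE_1\ge c\min\{1,\cR_0\}\ \text{ for }N\ge N_0,\qquad
\cE_2\ge c\min\{1,\cR_0\}\ \text{ for }N_0\le N\le e^{c/\sigma_0^2}.
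\]
\end{theorem}

\begin{pf}
Let $\nu:=\sigma_0^2$, take $m$ satisfying \eqref{bal}, and set
\[
\Delta:=\E\big|\chi(\bar x^N(T))-\chi(\hat x(T))\big| .
\]
By \eqref{bal},
\begin{equation}\label{spread}
\E|\chi(\hat x(T))-z|\ge\tfrac13\qquad\text{for every }z\in\R .
\end{equation}

\emph{Step 1: the direction of the noise.} By \eqref{spread}, $\Var\chi(\hat x(T))\ge\frac19$. The process $\hat x$ is a function of $Z^0$ and, given $\xi^N$, the process $\bar x^N$ is a function of $Z^{\theta_N}$. Lemma \ref{lem:rot}, applied conditionally on $\xi^N$, gives
\[
\Delta\ge\frac{\theta_N}{9\pi}\ge c\min\{1,\gamma\}.
\]

\emph{Step 2: the initial point.} Suppose that $s>0$ and $\gamma\le1$, so that $\nu_N\le2\nu$. Put
\[
\Delta(x):=\E\big|\chi(X_T^{x,\nu_N,\theta_N})-\chi(\hat x(T))\big| ,
\]
so that $\Delta=\E\Delta(\xi^N)$. Let $x_-<x_+$ satisfy $\Delta(x_-)+\Delta(x_+)\le\frac16$. Since $X_T$ is pathwise increasing in $x$, we have $\Delta(x)\le\frac16$ on $[x_-,x_+]$. On this interval \eqref{spread} gives $\Var\chi(X_T^{x,\nu_N,\theta_N})\ge\frac1{36}$, and Lemma \ref{lem:var} gives $\partial_x\E\chi(X_T^{x,\nu_N,\theta_N})\ge c/\nu$. Integrating in $x$, we conclude that for all $x_-<x_+$,
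\[
\Delta(x_-)+\Delta(x_+)\ge\min\Big\{\frac16,\ \frac{c(x_+-x_-)}\nu\Big\}.
\]
By the central limit theorem, each of the two events $\{\pm(\xi^N-m)\ge s/(2\sqrt N)\}$ has probability at least $\frac14$ for $N\ge N_0$. Hence $\Delta\ge c\min\{1,s/(\nu\sqrt N)\}$. Together with Step 1, this gives $\Delta\ge c\min\{1,\cR_0\}$ in all cases.

\emph{Step 3: conclusion.} Since $\chi$ is Lipschitz, $\E|D(T)|\ge c\Delta$. If $\hat x(T)\notin I$ and $\chi(\bar x^N(T))\ne\chi(\hat x(T))$, then $|D(T)|\ge|I|/3$. Thus $\E|D(T)|^2\ge c(\Delta-e^{-c_1/\nu})$. By \eqref{split},
\begin{equation}\label{concl}
\cE_1\ge c\Delta-CN^{-1/2},\qquad\quad \cE_2\ge c\Delta-CN^{-1}\quad\text{if }N\le e^{c_1/\nu}.
\end{equation}
Finally, $N^{-1/2}\le\max\{N_0^{-1/2},\sigma_*/\sigma\}\min\{1,\gamma\}$. The negative terms are therefore absorbed when $N_0$ is large and $\sigma_*$ is small.
\end{pf}

\begin{remark}\label{rem:s}\rm
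If $s>0$, then $\min\{1,\cR\}$ and $\min\{1,\cR_0\}$ are both of order $\min\{1,\sigma_0^{-2}N^{-1/2}\}$. Indeed, $\sigma_0^2\sqrt N\ge1$ implies $\log(1/\sigma_0)\le\sqrt N$. In this case Theorems \ref{thm:upper} and \ref{thm:lower} match for all data satisfying (A1)--(A5).
\end{remark}

\begin{remark}\rm
Suppose that $a$ is odd, $q,r,g$ are even and $0\notin\cM(0)$. By symmetry and Lemma \ref{lem:conc}, \eqref{bal} holds with $m=0$ and a small symmetric interval $I$. Theorem \ref{thm:lower} then holds for an initial law that does not depend on $\sigma_0$.
\end{remark}

\subsection{The logarithmic term}

\begin{example}\label{ex}\rm
Take $T=B=1$, $R=\frac12$, $A=\bar B=Q=G=0$ and $a=q=r=0$. Choose a smooth function $F\ge0$ that vanishes only at $\pm1$ and satisfies
\[
F(y)=\tfrac12(y+1)^2\ \text{ near }-1,\qquad F(y)=(y-1)^4\ \text{ near }1,\qquad F(y)=\tfrac12y^2\ \text{ for }|y|\ge3 .
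\]
Let $g(y):=F(y)-\frac12y^2$, which has compact support. The noiseless problem from $m_0=0$ amounts to minimizing $F$, so $\cM(0)=\{-1,1\}$. Thus (A1) and (A3)--(A5) hold, and we take $I=[-\frac12,\frac12]$.
\end{example}

\begin{theorem}\label{thm:log}
In Example \ref{ex}, let $s=0$ and $m=\frac14\sigma_0^2\log\sigma_0$. There are $c,\sigma_*>0$ and $N_0$ such that, for $\sigma_0\le\sigma_*$,
\[
\cE_1\ge c\min\{1,\cR\}\ \text{ for }N\ge N_0,\qquad
\cE_2\ge c\min\{1,\cR\}\ \text{ for }N_0\le N\le e^{c/\sigma_0^2}.
\]
\end{theorem}

\begin{pf}
Let $\nu:=\sigma_0^2$, so that $m=\frac18\nu\log\nu$, and let $\nu'\in[\nu,2\nu]$. Here $h(p)=-p^2/2$, so $\exp(-v^{\nu'}/\nu')$ solves the backward heat equation and $X^{m,\nu',\theta}$ is the associated Doob transform of a Brownian motion. Its terminal density is therefore proportional to $\exp\{-(F(y)-my)/\nu'\}$. For $y_0\in I$ define
\[
M_\pm(\nu'):=\int_{\pm(y-y_0)>0}e^{-(F(y)-my)/\nu'}\dd y,
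\]
and let $\langle\cdot\rangle_\pm$ denote the corresponding normalized averages.

We substitute $y=1+\nu'^{1/4}u$ in $M_+$ and $y=-1+\nu'^{1/2}u$ in $M_-$. On each domain $F/\nu'\ge c\min\{u^2,u^4\}$, and the coefficient of $u$ in $my/\nu'$ tends to zero. Dominated convergence gives, as $\nu\to0$ and uniformly in $y_0$ and $\nu'$,
\begin{gather*}
M_+=(c_++o(1))\,\nu'^{1/4}e^{m/\nu'},\qquad M_-=(c_-+o(1))\,\nu'^{1/2}e^{-m/\nu'},\\
\langle y\rangle_\pm=\pm1+o(1),\qquad\langle F\rangle_\pm=O(\nu),
\end{gather*}
where $c_+=\int e^{-u^4}\dd u\approx1.81$ and $c_-=\sqrt{2\pi}\approx2.51$. Since $e^{2m/\nu}=\nu^{1/4}$,
\[
\PP(\hat x(1)>y_0)\longrightarrow\frac{c_+}{c_++c_-}\approx0.42 .
\]
Together with Lemma \ref{lem:conc}, this proves \eqref{bal} for our choice of $m$. Step 1 and \eqref{concl} in the proof of Theorem \ref{thm:lower} therefore apply. It remains to show that $\Delta\ge c\min\{1,\gamma^2\log(1/\nu)\}$ when $\gamma\le1$.

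For small $\nu$ we have
\[
\frac{\dd}{\dd\nu'}\log\frac{M_+}{M_-}
=\frac{\langle F-my\rangle_+-\langle F-my\rangle_-}{\nu'^2}
=\frac{(2+o(1))|m|+O(\nu)}{\nu'^2}\ge\frac{\log(1/\nu)}{32\nu}.
\]
Integrating from $\nu$ to $\nu_N=(1+\gamma^2)\nu$ gives
\begin{equation}\label{odds}
\log\frac{\PP(\bar x^N(1)>y_0)}{\PP(\bar x^N(1)\le y_0)}\ge\log\frac{\PP(\hat x(1)>y_0)}{\PP(\hat x(1)\le y_0)}+\frac{\gamma^2}{32}\log\frac1\nu .
\end{equation}
As $\PP(\hat x(1)>y_0)\in[\frac13,\frac23]$, it follows that
\[
\PP(\bar x^N(1)>y_0)-\PP(\hat x(1)>y_0)\ge c\min\{1,\gamma^2\log(1/\nu)\}.
\]
Integrating against $\chi'(y_0)\dd y_0$ gives the same lower bound for $\E\chi(\bar x^N(1))-\E\chi(\hat x(1))$, hence for $\Delta$.
\end{pf}

\begin{remark}\rm
In the setting of Theorem \ref{thm:log}, suppose that $1/N\ll\sigma_0^2\ll\log N/N$. The Brownian motions driving the two means then have correlation tending to one. Nevertheless, \eqref{odds} gives $\PP(\bar x^N(1)>0)\to1$, while $\PP(\hat x(1)>0)$ stays near $0.42$. The mean field problem fails to predict even the law of the empirical mean.
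\end{remark}

\subsection{Thresholds}

\begin{theorem}\label{thm:thr}
Suppose that {\rm(A1)--(A4)} are satisfied. In {\rm(a)} and {\rm(b)}, let $\sigma_0=\sigma_0(N)$ and $k\in\{1,2\}$.
\begin{enumerate}
\item[\rm(a)] Let $s>0$. If $\sigma_0N^{1/4}\to\infty$, then $\sup_m\cE_k\to0$. Under {\rm(A5)} the converse holds.
\item[\rm(b)] Let $s=0$. If $\sigma_0^2N/\log N\to\infty$, then $\sup_m\cE_k\to0$. In Example \ref{ex} the converse holds. Under {\rm(A5)} alone, $\sup_m\cE_k\to0$ implies $\sigma_0^2N\to\infty$.
\item[\rm(c)] Under {\rm(A5)}, for all small $\sigma_0$,
\[
e^{c/\sigma_0^2}\le\sup_{N,m}\,N\cE_2\le e^{C/\sigma_0^2}.
\]
\end{enumerate}
\end{theorem}

\begin{pf}
Under the growth condition in (a) or (b), we have $\log(1/\sigma_0)\le\log N$ for large $N$. Hence $\cR\to0$, and Theorem \ref{thm:upper} applies.

For the converses it suffices to treat $k=1$, since $\cE_2\ge\cE_1^2$. If one of the stated conditions fails, there are $K<\infty$ and a subsequence along which, respectively,
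\[
\sigma_0^2\le KN^{-1/2},\qquad \sigma_0^2\le K\log N/N,\qquad\text{or}\qquad\sigma_0^2\le K/N .
\]
In the first and third cases $\cR_0$ is bounded away from zero, and Theorem \ref{thm:lower} applies. In the second case $\log(1/\sigma_0)\ge\frac13\log N$ for large $N$, so $\cR\ge\sigma^2/(3K)$, and Theorem \ref{thm:log} applies.

The upper bound in (c) is part of Theorem \ref{thm:upper}. For the lower bound, take $N=\lfloor e^{c/\sigma_0^2}\rfloor$ in Theorem \ref{thm:lower}. This gives $N\cE_2\ge cN\min\{1,\gamma\}\ge c\sqrt N$.
\end{pf}

\section{Higher dimensions}

Lemma \ref{lem:J} uses that the Jacobian is a positive scalar. The thresholds do not depend on this, because the choice between minimizers is made within a time of order $\sigma_0^2$.

Let the states, controls and Brownian motions take values in $\R^n$, with scalar $\sigma$ and $\sigma_0$ and with $n\times n$ coefficient matrices. We read (A1)--(A4) as follows. The matrices $Q,G$ are positive semidefinite, $R$ is positive definite and $B+\bar B$ is invertible. The covariance of $\zeta_1$ is the identity. The matrix $2R+\nabla^2r$ is uniformly positive definite. Either $Q=G=0$, or all the functions $x_j\partial_ka$ belong to $C_b^\infty$.

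\begin{theorem}\label{thm:dim}
Under {\rm(A1)--(A4)} in dimension $n$, there is a constant $C$, which may also depend on $n$, such that
\[
\cE_1+\cE_2\le\frac{C}{\sqrt{\log(2+1/\cR)}}.
\]
The sufficient conditions in Theorem \ref{thm:thr}{\rm(a)} and {\rm(b)} thus remain sufficient. For every $n$ there are data for which they are also necessary.
\end{theorem}

\begin{pf}
Theorems \ref{thm:pde} and \ref{thm:red} hold with the same proofs, $\eta$ and $P$ now solving matrix Riccati equations. For $Y=\nabla^2v$, equation \eqref{ricc} becomes
\[
(\partial_t+L)Y=Y\kappa Y-(\nabla\alpha)^{\mathrm T}Y-Y\nabla\alpha-f_2,\qquad c\,\mathrm{Id}\le\kappa\le C\,\mathrm{Id},\quad|f_2|\le C .
\]
If $\dot e=\nabla\alpha(X)e$, the drift of $e^{\mathrm T}Ye$ is at least $-C|e|^2$. This gives $Y\le C_0\,\mathrm{Id}$. The function $\Gamma:=1+\operatorname{tr}(C_0\,\mathrm{Id}-Y)$ is then comparable to $1+|Y|$, and taking traces shows that it satisfies \eqref{diss}. Hence \eqref{decay} remains valid.

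Let $\nu:=\sigma_0^2$. The bounds $\E D^*\le C$ and \eqref{L1L2} are proved as before, so we may assume that $\cR$ is small. Then $\nu_N\le2\nu$. Put $p:=\nabla v^\nu(t,\hat x)$ and $\bar p:=\nabla v^{\nu_N}(t,\bar x^N)$. By \eqref{basic}, \eqref{weq} and \eqref{decay},
\[
|\bar p-p|\le C|D|/\nu+C\cR .
\]
Fix $K\ge1$ and let $\tau:=\min\{T,K\nu\}$. Gronwall's inequality on $[0,\tau]$ gives
\[
\E\sup_{t\le\tau}|D(t)|\le e^{CK}\Big(\frac s{\sqrt N}+\sigma\sqrt{\frac{K\nu}N}+K\nu\cR\Big)\le e^{CK}\nu\cR,
\qquad \E|\bar p(\tau)-p(\tau)|\le e^{CK}\cR .
\]
Suppose that $\tau<T$. By It\^o's formula,
\[
\dd\hat x=\big\{\alpha(\hat x)+\nabla h(p)\big\}\dd t+\sqrt\nu\,\dd W^0,\qquad
\dd p=-\big\{\nabla\alpha(\hat x)^{\mathrm T}p+\nabla f(\hat x)\big\}\dd t+\sqrt\nu\,Y\dd W^0 .
\]
The pair $(\bar x^N,\bar p)$ solves the analogous system, with the same drift. By \eqref{decay} and Doob's inequality, the martingale increments of both systems over $[\tau,T]$ have suprema with second moment at most $C\nu/\tau=C/K$. Both pairs lie in the convex set $\{(x,p):|p-2\eta(t)x|\le C\}$, on which the drift has Lipschitz constant $C$ by (A4). A second application of Gronwall's inequality gives
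\[
\E D^*\le e^{CK}\cR+CK^{-1/2}.
\]
Take $K=c\log(1/\cR)$ with $c$ small, and conclude by \eqref{L1L2} and \eqref{split}.

For necessity, take the data of Example \ref{ex} with $B=\mathrm{Id}$, $R=\frac12\mathrm{Id}$ and $g$ depending on the first coordinate only. The first coordinates of the optimal states then solve the one-dimensional problems, and Theorem \ref{thm:thr} applies.
\end{pf}

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent{\bf Proof of Theorem \ref{thm:pde}.}\quad
Write $v_x=2\eta x+z$. By \eqref{h}, $b=\lambda x+\tilde b$ with $\tilde b:=a(x)-\beta z+h_1(2\eta x+z)$. In view of the equation for $\eta$, the $x$-derivative of \eqref{hjb} reads
\begin{equation}\label{zeq}
z_t+\frac\nu2z_{xx}+(\lambda x+\tilde b)z_x+f_1=0,\qquad z(T,\cdot)=g',
\end{equation}
where $f_1:=2\eta\tilde b+(A+a')z+2\eta xa'+q'$. By (A4), $|\tilde b|+|f_1|\le C(1+|z|)$, and all derivatives of $\tilde b$ and $f_1$ in $(x,z)$ are bounded when $z$ is bounded.

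\emph{Existence and bounds.} Let $S_{t,\tau}$ be the transition operator of $\dd X=\lambda X\dd t+\sqrt\nu\,\dd W^0$. Its Gaussian kernel gives
\[
\|\partial_xS_{t,\tau}\varphi\|\le C\min\Big\{\|\varphi'\|,\ \frac{\|\varphi\|}{\sqrt{\nu(\tau-t)}}\Big\}.
\]
The mild form of \eqref{zeq} is
\begin{equation}\label{mild}
z(t)=S_{t,t_1}z(t_1)+\int_t^{t_1}S_{t,\tau}\big(\tilde bz_x+f_1\big)(\tau)\,\dd\tau,\qquad t\le t_1\le T .
\end{equation}
The contraction principle solves it in $C_b^1$ on a time interval whose length depends only on $\nu$ and on the $C_b^1$ norm of $z(t_1)$. Differentiating \eqref{mild} gives, successively, a linear Gronwall inequality with kernel $(\tau-t)^{-1/2}$ for each higher derivative. The solution is thus classical, and all its $x$-derivatives stay bounded as long as $z$ and $z_x$ do.

It\^o's formula along the diffusion with drift $b$ gives $\|z(t)\|\le\|g'\|+C\int_t^T(1+\|z(\tau)\|)\dd\tau$. Hence $\|z\|\le C$, which is the first bound in \eqref{basic}. Now take $t_1=\min\{T,t+\delta\nu\}$ in \eqref{mild}, with $\delta\le1$. If $t_1=T$, we bound the first term by means of $\|g''\|$. In either case,
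\[
\|z_x(t)\|\le\frac{C}{\sqrt\delta\,\nu}+C\sqrt\delta\,\Big(1+\sup_{\tau\ge t}\|z_x(\tau)\|\Big).
\]
For a small fixed $\delta$ this gives $\|z_x\|\le C/\nu$. The solution therefore exists on $[0,T]$. We recover $v$ by integrating $2\eta x+z$ in $x$ and choosing $v(t,0)$ so that \eqref{hjb} holds at $x=0$.

\emph{Dependence on $\nu$.} The quotient $(v^{\nu'}-v^\nu)/(\nu'-\nu)$ grows at most linearly and vanishes at time $T$. It solves a linear equation with diffusion coefficient $\nu/2$, source $\frac12v^{\nu'}_{xx}$, and a drift equal to $\lambda x$ plus a function that is $C_b^\infty$ in $x$. It is therefore bounded together with its $x$-derivatives, locally uniformly in $(\nu,\nu')$. As $\nu'\to\nu$ it converges, with these derivatives, to the unique bounded solution $w$ of the equation in \eqref{weq}, and this solution depends continuously on $\nu$. Finally, the mild form of that equation gives, as above,
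\[
\|w_x(t)\|\le\frac{C\|w\|}{\sqrt\delta\,\nu}+C\sqrt\delta\,\Big(\frac1\nu+\sup_{\tau\ge t}\|w_x(\tau)\|\Big),
\]
which proves the last bound in \eqref{weq}. In dimension $n$, \eqref{zeq} is a system whose components share the same scalar differential operator, and the argument is unchanged.
\hfill$\Box$

\end{document}
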